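\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\As}[1]{$(\mathbf{A_{#1}})$}

\begin{document}

\begin{frontmatter}

\title{Identification and optimal rates for weak Markov-switching AR$(p)$ models}
\author{Claude}
\date{Autonomous unpublished manuscript}

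\begin{abstract}
We study an autoregression of order $p$ whose mean, coefficients and scale are driven by a hidden Markov chain with $K$ states. The errors are uncorrelated, but need be neither independent nor martingale differences. When $K>p$, second-order moments cannot identify the parameters. We show that moments up to order three identify generic parameters for all $K$ and $p$, provided the third moments of the noise decay at a geometric rate $\rho$ smaller than the least modulus $\lambda$ of an eigenvalue of the transition matrix. A closed-form estimator converges at the rate $n^{-\beta}$, where $\beta=\frac12(1-\log\lambda/\log\rho)$. For symmetric, finitely dependent or martingale difference noise, a fixed-lag version is asymptotically normal at the rate $n^{-1/2}$. In Hamilton's specification, where only the mean switches, and for a sufficiently large noise variance, we prove that $n^{-\beta}$ is the exact minimax rate and that identification fails at $\rho=\lambda$.
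\end{abstract}

\begin{keyword}
Weak AR models, Markov-switching models, Identifiability, Third-order moments, Minimax rate, Asymptotic normality.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\noindent Since \cite{H89}, changes in the level and the dynamics of a time series have commonly been described by an unobserved regime. Let $(\Delta_t)_{t\in\Z}$ be a stationary Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition matrix $P=(p_{ij})$ and stationary distribution $\pi$. The observations $Y_1,\dots,Y_n$ are generated by
\begin{equation}\label{eq:model}
Y_t=m(\Delta_t)+X_t,\qquad X_t=\sum_{i=1}^pa_i(\Delta_t)X_{t-i}+f(\Delta_t)\eta_t,\qquad t\in\Z,
\end{equation}
where $p\ge1$ and $(\eta_t)$ is a weak white noise independent of the chain: $\E\eta_t=0$, $\E\eta_t^2=1$ and $\E\eta_t\eta_u=0$ for $t\ne u$. This is the non-centered \emph{weak} autoregressive hidden Markov chain (ARHMC) model of \cite{BBRb}. It is called \emph{strong} when the noise is i.i.d. In the weak model, the law of the whole process $(\eta_t)$ is a nuisance parameter.

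The strong model is well understood. Likelihood inference with a parametric noise is treated by \cite{FR98}, \cite{DMR04} and \cite{KS19}. Higher moments are computed by \cite{T00}, and \cite{FZ08} use them to estimate switching GARCH models. When the noise distribution is unknown, identification has been obtained for observations that are independent given the chain \citep{GR16,AHL16}. Results for switching autoregressions assume that the observations are Markov of finite order given the chain \citep{BMMWL26}. A weak noise has neither property.

For linear ARMA models, a weak noise affects neither identification nor the rate of convergence \citep{FZ98}. \cite{BBRa,BBRb} bring this point of view to hidden regimes. They fit second-order moments, and prove local consistency and asymptotic normality when the Jacobian of these moments has full rank. That hypothesis restricts the number of regimes. The autocovariances of \eqref{eq:model} satisfy a linear recursion of order $K(p+1)-1$; see \cite{FZ01}, \cite{ZS01}, or Proposition~\ref{prop:1} below. All first and second moments are therefore smooth functions of $2K(p+1)-1$ numbers, while the model has $K(K+p+1)$ parameters. The Jacobian is thus deficient at every parameter when $K>p$. Higher moments cannot simply be added to the fit, because they involve infinitely many unknown moments of the noise.

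We show that the weak model can nevertheless be estimated for all $K$ and $p$, provided the noise forgets its past faster than the chain does. The relevant quantities are
\begin{equation}\label{eq:kappa}
\kappa(h):=\sup_{u,v\le0}|\E(\eta_u\eta_v\eta_h)|,\quad h\ge1,\qquad
\lambda:=\min\{|z|:\det(zI-P)=0\}.
\end{equation}
Under moment and mixing conditions, and non-degeneracy conditions that we prove to be generic, there are three cases.
\begin{enumerate}
\item If $\kappa(h)=0$ for some $h$, a closed-form estimator is asymptotically normal at the rate $n^{-1/2}$ (Theorem~\ref{thm:clt}). This covers noises with a symmetric law, whatever the form of their dependence, as well as finitely dependent noises and martingale differences.
\item If $\kappa(h)=O(\rho^h)$ with $0<\rho<\lambda$, the parameter is globally identified (Theorem~\ref{thm:id}) and is estimated at the rate $n^{-\beta}$ (Theorem~\ref{thm:rate}), where
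\begin{equation}\label{eq:beta}
\beta:=\frac12\Bigl(1-\frac{\log\lambda}{\log\rho}\Bigr).
\end{equation}
This rate cannot be improved in general (Theorem~\ref{thm:lower}).
\item If only $\kappa(h)=O(\lambda^h)$ is known, two different parameters can generate exactly the same process, so that no estimator is consistent (Theorem~\ref{thm:lower}).
\end{enumerate}
The negative statements are proved, for every $K$ and $p$, in the specification where only the mean switches. They show that, unlike in linear models, a weak noise can change the rate and even destroy identification.

The method is to filter remote future observations so that they act as a proxy for the current regime. The filters are computed from the autocovariances, which do not depend on the law of the noise. Several ingredients are classical. Extracting exponential modes from autocovariances is Prony's method. Recovering a hidden chain by diagonalizing a matrix of third moments goes back to \cite{C96}; see also \cite{HKZ12} and \cite{AHK12}. The use of higher-order statistics to remove a dependent Gaussian noise is familiar in signal processing \citep{GM89}. To our knowledge, the elimination of unknown third moments of the noise, the rule that separates the modes of the chain from those of the autoregression, the threshold $\lambda$ and the exponent $\beta$ are new.

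Section~\ref{sec:main} gives the assumptions, the estimator and its asymptotic properties. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Parametrization and Assumptions}\label{sec:main}

\noindent The parameter $\theta_0$ collects the $a_i(s)$, $p_{ij}$, $f(s)$ and $m(s)$. It belongs to the set $\Theta$ defined by
\[
p_{ij}>0,\qquad f(s)>0,\qquad m(1)<\dots<m(K),
\]
the last condition fixing the labels. We consider two specifications. In the full specification (F), all these parameters are free. In the specification (M) of \cite{H89}, $a_i$ and $f$ do not depend on the regime.

A prime denotes transposition, and $e_1,e_2,\dots$ are the canonical basis vectors. Put $Q:=P'$, $D:=\diag(m(s))$ and $D_i:=\diag(a_i(s))$. Let $\A(s)$ be the companion matrix with first row $(a_1(s),\dots,a_p(s))$. Define
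\[
\phi(z):=\det\Bigl(z^pI-\sum_{i=1}^pD_iQ^iz^{p-i}\Bigr)\ \text{ in (F)},\qquad
\phi(z):=z^p-\sum_{i=1}^pa_iz^{p-i}\ \text{ in (M)},
\]
and
\[
\chi(z):=\det(zI-Q)\,\phi(z),\qquad \psi(z):=\chi(z)/(z-1),\qquad N:=\deg\chi .
\]
When the roots of $\chi$ are simple, $L_\mu$ denotes the polynomial of degree $N-1$ that equals $1$ at the root $\mu$ and $0$ at the other roots. For $k,l\ge0$, let
\[
M_1:=\E Y_0,\qquad M_2(l):=\E(Y_0Y_{-l}),\qquad M_3(k,l):=\E(Y_kY_0Y_{-l}),\qquad \Gamma(l):=M_2(l)-M_1^2 .
\]
For polynomials $u=\sum u_kz^k$ and $v=\sum v_lz^l$ and a sequence $x=(x_k)_{k\ge0}$, write
\[
u[x]:=\sum_ku_kx_k,\qquad \langle u,v\rangle:=\sum_{k,l}u_kv_lM_3(k,l).
\]
We say that $u$ \emph{annihilates} $x$ if $(z^ku)[x]=0$ for all $k\ge0$.

Let $\alpha_\eta(h)$ be the strong mixing coefficients of the noise. A number $\rho\in(0,1)$ is fixed throughout. We use the following assumptions.
\begin{enumerate}
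\item[\As1] The chain $(\Delta_t)$ and the weak white noise $(\eta_t)$ are strictly stationary and independent of each other.
\item[\As2] For some $\nu>0$, we have $\E|\eta_0|^{6+\nu}<\infty$ and $\sum_h\alpha_\eta(h)^{\nu/(6+\nu)}<\infty$, and $\E\|\A(\Delta_k)\cdots\A(\Delta_1)\|^{6+\nu}$ tends to zero geometrically. The process $(X_t)$ is the stationary solution of \eqref{eq:model}.
\item[\As3] We have $\kappa(h)=O(\rho^h)$ and $\lambda>\rho$.
\item[\As4] The roots of $\chi$ are simple, and the matrix $(\Gamma(i+j))_{0\le i,j\le N-2}$ is invertible.
\end{enumerate}
Assumption \As2 allows explosive regimes. By Davydov's inequality \eqref{eq:dav}, the bound on $\kappa$ in \As3 holds whenever $\alpha_\eta(h)=O(\rho^{2h})$. If $(\eta_t)$ and $(-\eta_t)$ have the same law, then $\kappa\equiv0$. This is the case for the four noises simulated by \cite{BBRb}. Assumption \As4 concerns $\theta_0$ only, and says that no mode cancels in the autocovariances.

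\begin{proposition}\label{prop:1}
Under \As1 and \As2, the polynomial $\psi$ annihilates $\Gamma$. Under \As1--\As4, the limit
\[
t_\mu:=\lim_{q\to\infty}\mu^{-q}\langle z^qL_\mu,\chi\rangle
\]
exists for every root $\mu$ of $\psi$ with $|\mu|>\rho$, and $t_\mu=0$ when $\mu$ is an eigenvalue of $P$.
\end{proposition}

\noindent The autocovariances thus determine the roots of $\chi$. The last assumption lets us recognize those that belong to the chain.
\begin{enumerate}
\item[\As5] We have $t_\mu\ne0$ for every root $\mu$ of $\phi$ with $|\mu|>\rho$.
\end{enumerate}
It is void when all roots of $\phi$ have modulus at most $\rho$, which corresponds to regimes that are more persistent than the autoregression. The next theorem shows that no such ordering is needed in (F).

\begin{theorem}\label{thm:generic}
Consider specification \textup{(F)}. For all $K\ge2$ and $p\ge1$ there is a non-zero polynomial $\mathcal R$ in the parameter, depending only on $K$ and $p$, such that the following holds under \As1--\As3 whenever $\mathcal R(\theta_0)\ne0$.
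\begin{enumerate}
\item[\textup{(i)}] Assumption \As4 is satisfied. So is \As5 if all third moments of the noise vanish.
\item[\textup{(ii)}] For an arbitrary noise, \As4 and \As5 are satisfied by the model with $\sigma f$ in place of $f$, for all $\sigma>0$ with at most $Kp$ exceptions.
\end{enumerate}
\end{theorem}
\noindent In particular, for each noise, the parameters excluded by \As4 and \As5 form a Lebesgue null set. Proposition~\ref{prop:1} and Theorem~\ref{thm:generic} are proved in Sections~\ref{pf:prop} and~\ref{pf:generic}.

\begin{remark}
Assumption \As5 cannot be deleted. A symmetric chain on $\{-1,1\}$ is an AR$(1)$ process with a symmetric weak noise. If $Y_t$ is the sum of two independent such chains with distinct non-zero autocorrelations, either of them can play the role of $(\Delta_t)$ in (M).
\end{remark}

\subsection{Parameter estimation of Model \eqref{eq:model}}

\noindent Let $q_n:=\lceil\log n/(2|\log\rho|)\rceil$, so that
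\begin{equation}\label{eq:qn}
\rho^{q_n}\le n^{-1/2}\le\rho^{q_n-1}.
\end{equation}
The estimator $\hat\theta_n(q)$ depends on a lag $q\ge0$. It is obtained by running the following algorithm with $M_1$, $M_2(l)$ and $M_3(k,l)$ replaced by the averages of $Y_t$, $Y_tY_{t-l}$ and $Y_{t+k}Y_tY_{t-l}$ over all available $t$. It needs no starting value.

\begin{algo}\label{algo}\leavevmode
\begin{enumerate}
\item Find the monic polynomial $\psi$ of degree $N-1$ from the linear equations $(z^i\psi)[\Gamma]=0$, $0\le i\le N-2$. Compute $\chi=(z-1)\psi$, its roots and the polynomials $L_\mu$.
\item Put $\lambda_1=1$, and let $\lambda_2,\dots,\lambda_K$ be the $K-1$ roots of $\psi$ with the smallest scores
\[
|\mu|^{-q_n}\bigl(|\langle z^{q_n}L_\mu,\chi\rangle|+n^{-1/2}\bigr).
\]
\item For $0\le l<N$, let $G_l\in\mathbb C^K$ have first coordinate $M_2(l)$ and $j$th coordinate $\lambda_j^{-q}\langle z^qL_{\lambda_j},z^l\rangle$, $j\ge2$. Put $c_j=L_{\lambda_j}[M_2]$. Let $T$ be the matrix with first column $(M_1,c_2,\dots,c_K)'$ and $j$th column $L_{\lambda_j}[G]/c_j$, $j\ge2$.
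\item Write $T=BDB^{-1}$, where $D$ is diagonal with increasing real parts and the first row of $B$ is $\one'=(1,\dots,1)$. Read $m$ from $D$, and set $Q=B^{-1}\diag(\lambda_j)B$ and $\pi=B^{-1}e_1$.
\item Put $\gamma_l=B^{-1}G_l-DQ^lD\pi$. For each regime $s$, form the matrix
\[
\Sigma(s)=\bigl(\pi(s)^{-1}e_s'Q^{\min(i,j)}\gamma_{|i-j|}\bigr)_{0\le i,j\le p}.
\]
Treating $\Sigma(s)$ as a covariance matrix, regress coordinate $0$ on coordinates $1,\dots,p$. The coefficients are the $a_i(s)$, and the residual variance is $f(s)^2$.
\end{enumerate}
\end{algo}
\noindent We keep the real part of the output. In (M), we average $a_i(s)$ and $f(s)$ over $s$. If a step is undefined, the estimator takes an arbitrary value.

\begin{theorem}\label{thm:id}
Let $(\theta_0,\eta)$ satisfy \As1--\As5. Let $(\theta,\tilde\eta)$ be another model with the same specification and orders, satisfying only \As1--\As3. If the two observed processes have the same moments up to order three, then $\theta=\theta_0$.
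\end{theorem}
\noindent This is proved in Section~\ref{pf:id}. The orders can also be read from the moments. Indeed, $N-1$ is the rank of the infinite Hankel matrix of $\Gamma$, and $K-1$ is the number of roots of $\psi$ with $|\mu|>\rho$ and $t_\mu=0$.

\subsection{Asymptotic properties}

\begin{theorem}\label{thm:rate}
Under \As1--\As5, with $\beta$ given by \eqref{eq:beta},
\[
\hat\theta_n(q_n)-\theta_0=O_\PP(n^{-\beta}).
\]
\end{theorem}
\noindent For example, $\lambda=0.9$ and $\rho=0.5$ give $\beta\approx0.42$. When $\kappa$ vanishes eventually, a fixed lag gives the parametric rate. Let $Z_t$ be the vector formed by $Y_t$, the products $Y_tY_{t-l}$ with $0\le l\le2N-3$, and the products $Y_{t+k}Y_tY_{t-l}$ with $q\le k<q+N$ and $0\le l<N$.

\begin{theorem}\label{thm:clt}
Assume \As1--\As5, and let $q\ge0$ be such that $\kappa(q+p)=0$. Steps 1, 3, 4 and 5 of Algorithm~\ref{algo}, with the $\lambda_j$ taken to be the roots closest to the eigenvalues of $P$, define a smooth map $\Psi$ near $\E Z_0$. With $\mathbf J$ its Jacobian at $\E Z_0$ and $\mathbf I:=\sum_{h\in\Z}\Cov(Z_0,Z_h)$,
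\[
\sqrt n\,\bigl(\hat\theta_n(q)-\theta_0\bigr)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\mathbf J\mathbf I\mathbf J').
\]
\end{theorem}
\noindent Both theorems are proved in Section~\ref{pf:rate}. One may take $q=0$ for a symmetric noise or a martingale difference. The matrix $\mathbf J$ is estimated by differentiating the algorithm at the sample moments. The matrix $\mathbf I$ is the long-run variance of an observed series, whose estimation is a standard problem \citep{NW87,BBRb}.

\section{Optimality of the threshold and of the rate}\label{sec:lower}

\noindent We now work in specification (M). Let $s_X$ and $s_m$ be the spectral densities of $(X_t)$ and $(m(\Delta_t))$. They depend only on the parameter. We require
\begin{equation}\label{eq:snr}
s_X(x)>2s_m(x)\quad\text{for every frequency }x,
\end{equation}
which holds as soon as $f$ is large enough.

\begin{theorem}\label{thm:lower}
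Let $\theta_0$ satisfy \As4 and \eqref{eq:snr}. Suppose that $\rho<\lambda$ and that all roots of $\phi$ have modulus less than $\rho$.
\begin{enumerate}
\item[\textup{(i)}] There are parameters $\theta\ne\theta_0$, arbitrarily close to $\theta_0$ and with the same $\lambda$, and noises $\eta,\tilde\eta$ such that $(\theta_0,\eta)$ and $(\theta,\tilde\eta)$ give the same law to $(Y_t)_{t\in\Z}$. Both noises have moments of all orders, are geometrically strongly mixing, and satisfy $\kappa(h)=O(\lambda^h)$.
\item[\textup{(ii)}] Let $\mathcal P$ be the set of models $(\theta,\eta)$ satisfying \As1 such that $\|\theta-\theta_0\|\le\varepsilon_0$, all eigenvalues of the transition matrix have modulus at least $\lambda$, and
\[
\E|\eta_0|^{6+\nu}\le C_0,\qquad\sum_h\alpha_\eta(h)^{\nu/(6+\nu)}\le C_0,\qquad\kappa(h)\le C_0\rho^h\quad(h\ge1).
\]
If $\varepsilon_0>0$ is small enough and $C_0$ is large enough, then
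\[
\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\PP\bigl(\|\hat\theta_n(q_n)-\theta\|>xn^{-\beta}\bigr)=0,
\]
and there is $c>0$ such that, the infimum being over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\mathcal P}\PP\bigl(\|\tilde\theta_n-\theta\|\ge cn^{-\beta}\bigr)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{pf:lower}. The negative statements concern all procedures, including those that use more than moments.

\begin{remark}
Such a $\theta_0$ exists for all $K\ge2$, $p\ge1$ and $0<\rho<\lambda<1$. Take $P$ symmetric and close to $\lambda I+(1-\lambda)\one\one'/K$, with simple eigenvalues of which the smallest is $\lambda$. Take $m$ orthogonal to no eigenvector of $P$, distinct roots of $\phi$ in $(0,\rho)$, and $f$ large. Assumption \As4 is then checked as in Step~2 of Section~\ref{pf:generic}.
\end{remark}

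\section{Conclusion}\label{sec:concl}

\noindent Weak ARHMC models with distinct regime means can be estimated for any number of regimes and any order. No distributional or martingale assumption is needed, but the third moments of the noise must decay faster than every mode of the chain. In Hamilton's specification this condition is sharp, and the ratio $\log\lambda/\log\rho$ determines the minimax rate.

Our results do not cover the centered model, in which all means are equal. The lower bounds are established in (M) under \eqref{eq:snr}, and we do not claim that $n^{-\beta}$ is optimal at every parameter of (F). Finally, $\rho$ is an input of the procedure, and its choice from the data is left for future work.

\section{Proofs}\label{sec:proofs}

\noindent The letter $C$ denotes a constant that may change from line to line. Let $\xi_t:=e_{\Delta_t}\in\mathbb R^K$, and let $\Delta$ denote the whole path of the chain. By \As1 and \As2, there is $\zeta\in(0,1)$ such that
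\begin{equation}\label{eq:MA}
X_t=\sum_{k\ge0}h_{t,k}\eta_{t-k},\qquad
h_{t,k}:=e_1'\A(\Delta_t)\cdots\A(\Delta_{t-k+1})e_1f(\Delta_{t-k}),\qquad
\|h_{t,k}\|_{6+\nu}\le C\zeta^k,
\end{equation}
and the series converges in $L^{6+\nu}$. Since the noise is white and independent of the chain,
\begin{equation}\label{eq:orth}
\E(X_t\mid\Delta)=0,\qquad\E(\eta_tX_u\mid\Delta)=0\quad(u<t).
\end{equation}
If $Z$ is an integrable function of $(\Delta_u)_{u\le t}$ and of the noise, the Markov property gives
\begin{equation}\label{eq:markov}
\E(\xi_{t+k}Z)=Q^k\,\E(\xi_tZ),\qquad k\ge0 .
\end{equation}
Note also that $\kappa$ is non-increasing.

\subsection{Proof of Proposition \ref{prop:1}}\label{pf:prop}

\noindent For $k,l\ge0$, put $g_l:=\E(\xi_0Y_0Y_{-l})$, $\gamma_l:=\E(\xi_0X_0X_{-l})$ and $R(k,l):=\E(X_kY_0Y_{-l})$.

\begin{lemma}\label{lem:moments}
Under \As1 and \As2,
\begin{equation}\label{eq:g}
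g_l=DQ^lD\pi+\gamma_l,\qquad M_3(k,l)=m'Q^kg_l+R(k,l).
\end{equation}
Moreover, $\phi$ annihilates $\gamma$, and $|(z^q\phi)[R(\cdot,l)]|\le C\kappa(q+p)$ for all $q,l\ge0$.
\end{lemma}

\begin{proof}
The identities \eqref{eq:g} follow from \eqref{eq:orth} and \eqref{eq:markov}. Let $Z$ be either $X_0$ or $Y_0Y_{-l}$, and put
\[
x_k:=\E(\xi_kX_kZ),\qquad d_k:=\E\{\xi_kf(\Delta_k)\eta_kZ\}.
\]
Let $k\ge1$. If $Z=X_0$, then $d_k=0$ by \eqref{eq:orth}. If $Z=Y_0Y_{-l}$, only the term $X_0X_{-l}$ of $Z$ contributes to $d_k$, and \eqref{eq:MA} gives
\[
\|d_k\|\le C\sum_{i,j\ge0}\E|h_{0,i}h_{-l,j}|\;|\E(\eta_k\eta_{-i}\eta_{-l-j})|\le C\kappa(k).
\]
By \eqref{eq:model} and \eqref{eq:markov},
\[
x_{k+p}-\sum_{i=1}^pD_iQ^ix_{k+p-i}=d_{k+p},\qquad k\ge0 .
\]
In (F), apply to this recursion the adjugate of $z^pI-\sum_iD_iQ^iz^{p-i}$, with $z$ acting as the forward shift. This expresses $(z^q\phi)[x]$ as a linear combination of finitely many terms $d_{q+p},d_{q+p+1},\dots$, with coefficients independent of $q$ and $l$. Both claims follow, because $x_k=\gamma_k$ for the first choice of $Z$ and $\one'x_k=R(k,l)$ for the second.

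In (M), we have directly $(z^q\phi)[\one'x]=\one'd_{q+p}$. Also $\gamma_l=\pi\,\one'\gamma_l$, since $(X_t)$ is then independent of the chain. The claims follow again.
\end{proof}

\noindent By \eqref{eq:g}, $\Gamma(l)=m'Q^l(D\pi-M_1\pi)+\one'\gamma_l$. The vector $D\pi-M_1\pi$ lies in the hyperplane $\{\one'x=0\}$, on which $Q$ has characteristic polynomial $\det(zI-Q)/(z-1)$. Hence $\psi$ annihilates $\Gamma$.

If $u$ is a fixed multiple of $\phi$ and $v$ is a fixed polynomial, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:key}
\bigl|\langle z^qu,v\rangle-m'Q^qu(Q)\,v[g]\bigr|\le C\kappa(q+p),\qquad q\ge0 .
\end{equation}
For any root $\mu$ of $\chi$, the polynomial $(z-\mu)L_\mu$ is proportional to $\chi$, and $\chi(Q)=0$. Therefore
\begin{equation}\label{eq:incr}
\bigl|\langle z^{q+1}L_\mu,\chi\rangle-\mu\langle z^qL_\mu,\chi\rangle\bigr|\le C\kappa(q+p).
\end{equation}
When $|\mu|>\rho$, the increments of $\mu^{-q}\langle z^qL_\mu,\chi\rangle$ are thus summable, and $t_\mu$ exists. If $\mu$ is an eigenvalue of $P$, then $\phi$ divides $L_\mu$. Since $\chi[g]=0$ by Lemma~\ref{lem:moments}, \eqref{eq:key} gives $\langle z^qL_\mu,\chi\rangle=O(\rho^q)$, so that $t_\mu=0$. \qed

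\subsection{Proof of Theorem \ref{thm:generic}}\label{pf:generic}

\noindent\emph{Step 1: reduction to one parameter value.} A superscript $\circ$ refers to the model with the same parameter and i.i.d.\ standard Gaussian noise. Given $\Delta$, the first two moments of $(X_t)$ do not depend on the noise. Hence
\begin{equation}\label{eq:split}
M_3(k,l)=M_3^\circ(k,l)+\E(X_kX_0X_{-l}).
\end{equation}
Suppose that $P$ is invertible and that $\chi$ has simple roots, and let $\mu$ be a root of $\phi$. Put $t_\mu^\circ:=\langle L_\mu,\chi\rangle^\circ$. By \eqref{eq:incr}, $\langle z^qL_\mu,\chi\rangle^\circ=\mu^qt_\mu^\circ$. By \eqref{eq:g} and \eqref{eq:orth},
\[
M_3^\circ(k,l)=m'Q^kg_l+\E\{X_km(\Delta_0)X_{-l}\}+\E\{X_kX_0m(\Delta_{-l})\}.
\]

The first term does not contribute to $t^\circ_\mu$, because $L_\mu(Q)=0$. For fixed $k$, the second term is a linear function of $y_l:=\E\{(\xi_0\otimes\underline X_0)X_{-l}\}$, where $\underline X_0=(X_0,\dots,X_{1-p})'$. We have $y_{l+1}=Q_\A y_l$, where $Q_\A$ has blocks $p_{ji}\A(i)$. Once the coordinates are ordered by lag, $\diag(I,Q,\dots,Q^{p-1})$ conjugates $Q_\A$ to the block companion matrix with first row $(D_1Q,\dots,D_pQ^p)$. So $Q_\A$ has characteristic polynomial $\phi$, and the second term does not contribute either. Writing $\chi=(z-1)\psi$, we obtain
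\begin{equation}\label{eq:t0}
t_\mu^\circ=\sum_{k,l}(L_\mu)_k\,\psi_l\;\E\bigl[X_kX_0\{m(\Delta_{-l-1})-m(\Delta_{-l})\}\bigr].
\end{equation}

The moments $\Gamma(l)$ and $M_3^\circ(k,l)$ are polynomials in the parameter, in $\pi$ and in $\E(\xi_0\otimes\underline X_0\otimes\underline X_0)$. The last two vectors solve linear systems with polynomial coefficients, which are non-singular under \As2 \citep{FZ01}. So these moments are rational functions of the parameter, with non-vanishing denominators. Put
\[
\mathcal T(w):=\Bigl\langle\frac{\chi(z)-\chi(w)}{z-w},\chi\Bigr\rangle^{\!\circ},
\]
so that $\mathcal T(\mu)$ is a non-zero multiple of $t_\mu^\circ$. Multiply the discriminant of $\chi$, the determinant of the matrix in \As4, and the symmetric function $\prod_{\phi(\mu)=0}\mathcal T(\mu)$. The product is a rational function of the parameter. Let $\mathcal R$ be its numerator.

Assume $\mathcal R(\theta_0)\ne0$. Then \As4 holds and every $t_\mu^\circ$ is non-zero, which proves (i). When the roots are simple, $\Gamma(l)=\sum_{\psi(\mu)=0}c_\mu\mu^l$. The Hankel matrix then equals $V\diag(c_\mu)V'$ for a Vandermonde matrix $V$, so it is invertible if and only if all $c_\mu\ne0$.

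Replacing $f$ by $\sigma f$ leaves $\chi$ unchanged and multiplies each $c_\mu$ by $1$ or $\sigma^2$. Thus \As4 persists. By \eqref{eq:split}, $t_\mu$ becomes $\sigma^2t_\mu^\circ+\sigma^3(t_\mu-t_\mu^\circ)$, which vanishes for at most one $\sigma>0$. As $\phi$ has $Kp$ roots, (ii) follows. It remains to find one parameter at which the three factors of the product are non-zero.

\medskip\noindent\emph{Step 2: a slowly switching model.} Let $P_1$ be a symmetric stochastic matrix with positive entries and simple eigenvalues. Take $P=(1-\varepsilon)I+\varepsilon P_1$, so that $\pi$ is uniform. Let $\A(s)$ have the eigenvalues $r_{s,i}=\tau\bar r_{s,i}$, $1\le i\le p$, where the $Kp$ numbers $\bar r_{s,i}$ are positive and distinct. We choose $\tau>0$ first, then $(m,f)$, and finally $\varepsilon$.

Take $\tau$ so small that $\sum_i|a_i(s)|<1$ for all $s$. Then $|h_{t,k}|$ decays geometrically, uniformly over all paths. Hence \As2 holds for Gaussian noise, and $\E(X_kX_0\mid\Delta)$ is a bounded continuous function of the path.

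As $\varepsilon\to0$, the roots of $\phi$ tend to the $r_{s,i}$, while the eigenvalues of $P$ remain distinct and tend to $1$. So $\chi$ has simple roots for small $\varepsilon$. Fix $r=r_{s,i}$, and let $\mu$ be the root that tends to $r$. Put $h_j:=e_1'\A(s)^je_1$. This is the complete homogeneous symmetric polynomial of degree $j$ in $r_{s,1},\dots,r_{s,p}$, so $h_j>0$. It is a linear combination of the sequences $r_{s,i'}^j$, in which $r^j$ has the coefficient
\[
w:=r^{p-1}\Big/\prod_{i'\ne i}(r-r_{s,i'})\ne0 .
\]
The sequence $\one'\gamma_l$ tends to the average of the autocovariances of the $K$ regimes, that of regime $s$ being $f(s)^2\sum_jh_{l+j}h_j$. Consequently $c_\mu\to K^{-1}f(s)^2w\sum_jr^jh_j\ne0$. For an eigenvalue of $P$ other than $1$, with unit eigenvector $v$, the coefficient in $\Gamma$ is $K^{-1}(m'v)^2$. Hence \As4 holds for small $\varepsilon$, provided $m$ is orthogonal to no eigenvector of $P_1$.

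\medskip\noindent\emph{Step 3: the limit of $t_\mu^\circ/\varepsilon$.} Only paths that switch at time $-l$ contribute to the expectation in \eqref{eq:t0}. A switch from $s'$ to $s''\ne s'$ has probability $\varepsilon P_1(s',s'')/K$. Given this switch, the path converges in probability to the path equal to $s'$ before time $-l$ and to $s''$ from then on. On that path, $k\mapsto\E(X_kX_0\mid\Delta)$ is a linear combination of the sequences $r_{s'',i'}^k$.

The polynomial $L_\mu$ tends to a polynomial equal to $1$ at $r$ and to $0$ at all the other $r_{s'',i'}$. So only $s''=s$ survives in the limit, and $t_\mu^\circ/\varepsilon$ converges to a polynomial in $(m,f)$. On a path with $s''=s$, the coefficient of $f(s)^2$ in $\E(X_kX_0\mid\Delta)$ is $\sum_{j=0}^lh_{k+j}h_j$. Applying the limit of $L_\mu$ in the index $k$ turns it into $w\sum_{j=0}^lr^jh_j$. Finally,
\[
\psi\to(z-1)\,\omega(z),\qquad \omega(z):=(z-1)^{K-2}\prod_{s',i'}(z-r_{s',i'}).
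\]
For $s'\ne s$, the coefficient of $f(s)^2m(s')$ in $\lim t_\mu^\circ/\varepsilon$ is therefore
\[
K^{-1}P_1(s',s)\,w\sum_{l\ge0}\omega_l\,r^{l+1}h_{l+1}.
\]
As $\tau\to0$, we have $\omega_l/\omega_0=O(\tau^{-l})$ and $r^{l+1}h_{l+1}=O(\tau^{2l+2})$. The sum thus equals $\omega_0\{rh_1+O(\tau^3)\}$. It is non-zero for small $\tau$, since $rh_1$ is a positive multiple of $\tau^2$.

Fix such a $\tau$. The $Kp$ limits are non-zero polynomials in $(m,f)$. Choose an admissible $(m,f)$ outside their zero sets that also satisfies the condition of Step~2. For small $\varepsilon$, the three factors are non-zero. \qed

\subsection{Proof of Theorem \ref{thm:id}}\label{pf:id}

\begin{lemma}\label{lem:inv}
Assume \As1--\As4. Let $\lambda_1=1,\lambda_2,\dots,\lambda_K$ be the eigenvalues of $Q$, with spectral projectors $\Pi_j$. Let $B$ be the matrix with rows $\one',m'\Pi_2,\dots,m'\Pi_K$. Then $(Bg_l)_1=M_2(l)$ and
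\begin{equation}\label{eq:proxy}
\bigl|\langle z^qL_{\lambda_j},z^l\rangle-\lambda_j^q(Bg_l)_j\bigr|\le C\kappa(q+p),\qquad j\ge2 .
\end{equation}
When they are run with the true $M_1$, $M_2$, $\chi$, $\lambda_j$ and with $G_l=Bg_l$, Steps 3--5 of Algorithm~\ref{algo} return $\theta_0$. Their output is a smooth function of these inputs near the true values.
\end{lemma}

\begin{proof}
Since $\phi$ divides $L_{\lambda_j}$ and $L_{\lambda_j}(Q)=\Pi_j$, \eqref{eq:proxy} is a case of \eqref{eq:key}. For $j\ge2$, put $v_j:=\Pi_jD\pi$. Lemma~\ref{lem:moments} gives
\[
L_{\lambda_j}[g]=Dv_j,\qquad c_j=L_{\lambda_j}[M_2]=m'v_j .
\]
The number $c_j$ is the coefficient of $\lambda_j^l$ in $\Gamma(l)$, so it is non-zero by \As4. From $\one'\Pi_j=0$, $\Pi_j\pi=0$ and $\Pi_i\Pi_j=0$ for $i\ne j$, we get
\[
B\pi=e_1,\qquad Bv_j=c_je_j,\qquad BQ=\diag(\lambda_j)B .
\]
In particular, $B$ is invertible. The first column of $BDB^{-1}$ is $BD\pi=(M_1,c_2,\dots,c_K)'$, and its $j$th column is $BDv_j/c_j=L_{\lambda_j}[Bg]/c_j$. Thus $T=BDB^{-1}$. As the $m(s)$ are increasing and the first row of $B$ is $\one'$, Step~4 recovers $D$, $B$, $Q$ and $\pi$.

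Step~5 recovers $\gamma_0,\dots,\gamma_p$ by \eqref{eq:g}. By \eqref{eq:markov}, $\Sigma(s)$ has the entries $\E(X_{-i}X_{-j}\mid\Delta_0=s)$. It is positive definite: given $\Delta$, a combination $\sum_{i\ge i_0}u_iX_{-i}$ with $u_{i_0}\ne0$ has covariance $u_{i_0}f(\Delta_{-i_0})\ne0$ with $\eta_{-i_0}$. By \eqref{eq:model} and \eqref{eq:orth}, the regression returns the $a_i(s)$ and $f(s)^2$.

Smoothness holds because all the roots and eigenvalues involved are simple, all inverted matrices and divisors are non-singular, and $f(s)>0$.
\end{proof}

\noindent Consider now the second model $(\theta,\tilde\eta)$. Its polynomial $\tilde\psi$ is monic of degree $N-1$ and annihilates $\Gamma$. The Hankel matrix being invertible, $\tilde\psi=\psi$. So the second model also satisfies \As4, with the same $L_\mu$ and $t_\mu$.

By \As3 and Proposition~\ref{prop:1}, the $K-1$ eigenvalues $\mu\ne1$ of its transition matrix satisfy $|\mu|>\rho$ and $t_\mu=0$. By \As5 for the first model, none of them is a root of $\phi$. They are therefore $\lambda_2,\dots,\lambda_K$. Dividing \eqref{eq:proxy} by $|\lambda_j|^q$ and letting $q\to\infty$ shows that the vectors $Bg_l$ coincide in the two models. Lemma~\ref{lem:inv} gives $\theta=\theta_0$. \qed

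\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:clt}}\label{pf:rate}

\noindent We use two standard facts. First, the strong mixing coefficient of a finite family of independent processes is at most the sum of their coefficients \citep{B05}. Hence the coefficients $\alpha(h)$ of $(\Delta_t,\eta_t)$ satisfy $\sum_h\alpha(h)^{\nu/(6+\nu)}<\infty$. Second, if $1/a+1/b<1$, then \citep{D68}
\begin{equation}\label{eq:dav}
|\Cov(U,V)|\le C\|U\|_a\|V\|_b\,\alpha(\sigma(U),\sigma(V))^{1-1/a-1/b}.
\end{equation}

\begin{lemma}\label{lem:var}
Under \As1 and \As2, the sample versions of $M_1$, $M_2(l)$ and $M_3(k,l)$ have variance at most $C/n$, uniformly in $l\le2N$ and $k+l\le n/2$.
\end{lemma}

\begin{proof}
Let $U$ and $V$ be products of $n_1$ and $n_2$ factors of the form $Y_t$ or $Y_t-M_1$, with $n_1+n_2\le6$. Suppose that all dates in $U$ are at most $0$ and all dates in $V$ are at least $j\ge0$. Truncating the series \eqref{eq:MA} at lag $\lfloor j/2\rfloor$ changes $V$ by $O(\zeta^{j/2})$ in $L^{(6+\nu)/n_2}$. H\"older's inequality and \eqref{eq:dav}, with $a=(6+\nu)/n_1$ and $b=(6+\nu)/n_2$, give
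\[
|\Cov(U,V)|\le\varpi(j):=C\bigl\{\zeta^{j/2}+\alpha(\lfloor j/2\rfloor)^{\nu/(6+\nu)}\bigr\}.
\]
The sequence $\varpi$ is non-increasing and summable. This settles the cases of $M_1$ and $M_2(l)$.

For $M_3(k,l)$ it is then enough to treat $H_t:=(Y_{t+k}-M_1)Y_tY_{t-l}$. If $0\le j\le k$, then
\[
|\E(H_0H_j)|=|\Cov(H_0Y_jY_{j-l},\,Y_{k+j})|\le\varpi(j),\qquad(\E H_0)^2\le\varpi(k)^2\le C\varpi(j).
\]
If $j>k+l$, then $|\Cov(H_0,H_j)|\le\varpi(j-k-l)$. The remaining covariances are bounded, and there are at most $2N$ of them. Hence $\sum_j|\Cov(H_0,H_j)|\le C$, uniformly in $k$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:rate}}
\noindent Write $q=q_n$, and mark sample quantities with a hat. The sample moments are unbiased. By Lemma~\ref{lem:var} and \As4, Step~1 estimates $\chi$, its roots and the $L_\mu$ with errors $O_\PP(n^{-1/2})$. Each bracket in Steps 2 and 3 involves a bounded number of the uniformly bounded moments $M_3(k,l)$, so it also has error $O_\PP(n^{-1/2})$. For a root $\mu\ne0$,
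\begin{equation}\label{eq:power}
\hat\mu^{-q}=\mu^{-q}\{1+O_\PP(qn^{-1/2})\}.
\end{equation}

If $|\mu|>\rho$, then $|\mu|^{-q}n^{-1/2}\to0$ by \eqref{eq:qn}, and the score of $\hat\mu$ tends to $|t_\mu|$ in probability. If $|\mu|\le\rho$, the score is at least $(\rho/|\hat\mu|)^q\ge1-o_\PP(1)$. By Proposition~\ref{prop:1} and \As5, Step~2 selects the estimates of the eigenvalues of $P$ with probability tending to one.

On this event, \eqref{eq:proxy}, \eqref{eq:power} and \eqref{eq:qn} give
\[
\hat G_l-Bg_l=O_\PP\bigl(qn^{-1/2}+\lambda^{-q}(\rho^q+n^{-1/2})\bigr)=O_\PP(n^{-\beta}),
\]
because $(\rho/\lambda)^{q}$ is of exact order $n^{-\beta}$ and $\beta<1/2$. The other inputs in Lemma~\ref{lem:inv} have errors $O_\PP(n^{-1/2})$. The smooth map of that lemma does not depend on $q$, and the result follows. \qed

\subsubsection*{Proof of Theorem \ref{thm:clt}}
\noindent Step~2 is unchanged, so it is again correct with probability tending to one. As $\kappa(q+p)=0$, the right-hand side of \eqref{eq:proxy} vanishes. By \As4 and Lemma~\ref{lem:inv}, $\Psi$ is smooth near $\E Z_0$ and $\Psi(\E Z_0)=\theta_0$.

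We apply \citet[Theorem 18.6.2]{IL71}. It gives the central limit theorem for a stationary functional of a strongly mixing sequence when, for some $\delta>0$, the functional is in $L^{2+\delta}$, its $L^2$ distances to its conditional expectations given the coordinates in $[-h,h]$ are summable in $h$, and $\sum_h\alpha(h)^{\delta/(2+\delta)}<\infty$. By \eqref{eq:MA}, every linear combination of the coordinates of $Z_t$ satisfies these conditions with $\delta=\nu/3$. The sample moments are thus jointly asymptotically normal with covariance $\mathbf I$, and the delta method completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\noindent\emph{Step 1: the upper bound.} Choose $\varepsilon_0$ so that the closed ball of radius $\varepsilon_0$ around $\theta_0$ lies in $\Theta$, and so that on this ball \As4 holds and the roots of $\phi$ have modulus less than $\rho$. Then \As5 is void. By compactness and the definition of $\mathcal P$, the constants in \eqref{eq:MA} and in Lemmas~\ref{lem:moments}--\ref{lem:var} are uniform over $\mathcal P$. So are the local Lipschitz constants of Steps 1 and 3--5 of the algorithm. The proof of Theorem~\ref{thm:rate} therefore holds uniformly over $\mathcal P$.

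\medskip\noindent\emph{Step 2: a second chain with the same spectrum.} Choose an eigenvalue of $Q$ of modulus $\lambda$. Let $\Pi$ be its spectral projector, plus the conjugate projector if the eigenvalue is not real. The matrix $\Pi$ is real and commutes with $Q$, and $\one'\Pi=0$, $\Pi\pi=0$. For small $\delta>0$ we may write
\[
D+\delta\Pi=SD^\delta S^{-1},
\]
where $D^\delta=\diag(m^\delta(s))$ is real with increasing entries, and $S=I+O(\delta)$ is real with $\one'S=\one'$.

The matrix $Q^\delta:=S^{-1}QS$ has positive entries and columns that sum to one. It is thus the transpose of a transition matrix, with stationary distribution $S^{-1}\pi$ and with the same eigenvalues as $P$. Let $(\Delta_t^\delta)$ be the corresponding stationary chain, and let $\theta_\delta$ be obtained from $\theta_0$ by substituting $(m^\delta,Q^\delta)$ for $(m,Q)$. Taking traces gives $\sum_s\{m^\delta(s)-m(s)\}\ge\delta$, so
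\begin{equation}\label{eq:dist}
\delta/C\le\|\theta_\delta-\theta_0\|\le C\delta .
\end{equation}

With $\tilde D:=D+\delta\Pi$, the moments of orders one, two and three of $m^\delta(\Delta^\delta_t)$ are
\[
\one'\tilde D\pi,\qquad\one'\tilde DQ^l\tilde D\pi,\qquad\one'\tilde DQ^k\tilde DQ^l\tilde D\pi .
\]
The first two do not depend on $\delta$. The third, and hence also the third central moment, differs from its value at $\delta=0$ by $\delta\,d(k+l)$, where
\[
d(j):=m'Q^j\Pi D\pi,\qquad|d(j)|\le C\lambda^j .
\]

\medskip\noindent\emph{Step 3: proof of \textup{(i)}.} We hide each chain in the noise of the other model. Take four independent stationary processes: $U_t:=m(\Delta_t)-M_1$, a copy $U_t^*$ of it, $U_t^\delta:=m^\delta(\Delta^\delta_t)-M_1$, and a centered Gaussian process $V_t$ with spectral density $s_X-2s_m$. This density is rational and positive by \eqref{eq:snr}. So $(V_t)$ is a Gaussian ARMA process, and it is geometrically strongly mixing \citep{M88}. Put
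\begin{equation}\label{eq:two}
X_t:=U_t^\delta-U_t^*+V_t,\qquad\tilde X_t:=U_t-U_t^*+V_t .
\end{equation}

Both processes have spectral density $s_X$. Therefore $\eta_t:=(X_t-\sum_ia_iX_{t-i})/f$ is a weak white noise independent of $(\Delta_t)$. The analogous $\tilde\eta_t$ is a weak white noise independent of $(\Delta_t^\delta)$. Both noises have all moments and are geometrically strongly mixing.

Third moments of independent centered processes add. So those of $\tilde X$ vanish, while $\E(X_kX_0X_{-l})=\delta\,d(k+l)$. This gives $\kappa(h)=O(\lambda^h)$ for both noises. Finally,
\[
m(\Delta_t)+X_t=M_1+U_t+U_t^\delta-U_t^*+V_t=m^\delta(\Delta^\delta_t)+\tilde X_t ,
\]
which proves (i).

\medskip\noindent\emph{Step 4: removing the remote third moments.} For the lower bound in (ii), let $n\ge2$, $q=q_n$ and $\delta=\varepsilon(\rho/\lambda)^q$, where $\varepsilon>0$ is a small constant. We add to \eqref{eq:two} a white noise that cancels the third moments with $k\ge q$.

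For $k\ge q$ and $l\ge0$, put $w_{k,l}:=w_0\lambda^{(k-q+l)/6}$. The number $v:=3\sum_{k,l}w_{k,l}^2$ does not depend on $n$. Fix $w_0>0$ so small that $s_X-2s_m$ exceeds the constant spectral density of a white noise of variance $v$. Define $b_{k,l}$ by
\[
w_{k,l}^3\,b_{k,l}=-\delta\,d(k+l)\quad(l\ge1),\qquad 2w_{k,0}^3\,b_{k,0}=-\delta\,d(k).
\]
Since $\rho<\lambda^{1/2}$,
\begin{equation}\label{eq:bias}
|b_{k,l}|\le C\varepsilon\rho^q\lambda^{(k-q+l)/2}\le C\varepsilon\lambda^{(k+l)/2},
\end{equation}
and this is less than $1$ for small $\varepsilon$.

For each $(k,l)$ and each $u\in\Z$, draw independently a triple of signs $(\sigma^1_{k,l,u},\sigma^2_{k,l,u},\sigma^3_{k,l,u})$, which takes the value $(x_1,x_2,x_3)\in\{-1,1\}^3$ with probability $(1+b_{k,l}x_1x_2x_3)/8$. The triples are independent of the processes of Step~3. Place the three signs at the dates $u+k$, $u$ and $u-l$:
\[
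W_t:=\sum_{k\ge q}\sum_{l\ge0}w_{k,l}\bigl(\sigma^1_{k,l,t-k}+\sigma^2_{k,l,t}+\sigma^3_{k,l,t+l}\bigr).
\]
The signs are centered and pairwise independent. So $(W_t)$ is a stationary white noise of variance $v$, bounded uniformly in $n$. A product of three signs has non-zero mean only when they are the three members of one triple. Hence, for all $k,l\ge0$,
\[
\E(W_kW_0W_{-l})=
\begin{cases}-\delta\,d(k+l)&\text{if }k\ge q,\\ 0&\text{if }k<q.\end{cases}
\]

A triple of type $(k,l)$ can have signs both at a date $\le0$ and at a date $\ge h\ge1$ only if $k+l\ge h$, and at most $k+l$ triples of that type do so. Replacing these triples by uniform ones makes the two half-lines independent. By \eqref{eq:bias},
\[
\alpha_W(h)\le C\sum_{k+l\ge h}(k+l)|b_{k,l}|\le C\lambda^{h/4},
\]
uniformly in $n$.

Let $\tilde W$ be constructed in the same way with all $b_{k,l}$ equal to $0$. Subtract the spectral density of $W$ from that of $V$, and replace \eqref{eq:two} by
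\[
X_t:=U_t^\delta-U_t^*+V_t+W_t,\qquad\tilde X_t:=U_t-U_t^*+V_t+\tilde W_t .
\]
Both spectral densities are still $s_X$, and the third moments of $\tilde X$ still vanish. Now $\E(X_kX_0X_{-l})=0$ for $k\ge q$, while for $k<q$
\[
|\E(X_kX_0X_{-l})|\le C\delta\lambda^k\le C\rho^k .
\]
The corresponding noises $\eta$ and $\tilde\eta$ are fixed finite filters of $X$ and $\tilde X$. They therefore satisfy the three bounds defining $\mathcal P$, with a constant $C_0$ independent of $n$. For large $n$, both $(\theta_0,\eta)$ and $(\theta_\delta,\tilde\eta)$ belong to $\mathcal P$.

\medskip\noindent\emph{Step 5: the two-point bound.} In these two models, $(Y_1,\dots,Y_n)$ is the same function of $(U,U^\delta,U^*,V)$ and of the signs. Only the law of the signs differs, and at most $3n$ triples of each type are involved. The Kullback--Leibler divergence of a triple of type $(k,l)$ from a uniform triple is at most their chi-square divergence, which is $b_{k,l}^2$. By \eqref{eq:bias} and \eqref{eq:qn}, the divergence between the two laws of the sample is at most
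\[
3n\sum_{k,l}b_{k,l}^2\le C\varepsilon^2n\rho^{2q}\le C\varepsilon^2 .
\]
For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. By Le Cam's two-point argument \citep[Chapter 2]{Ts09}, every estimator errs by at least $\|\theta_\delta-\theta_0\|/2$ with probability at least $1/4$ under one of the two models. Since $\delta$ is of exact order $n^{-\beta}$, \eqref{eq:dist} completes the proof. \qed

\end{document}
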